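\documentclass[onecolumn,journal,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\def\one{{\mathbb I}}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\bQ{\mathbf Q}
\def\bT{\mathbf T}
\def\rl{\rho_{\mathrm{late}}}
\def\re{\rho_{\mathrm{early}}}
\def\eps{\varepsilon}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\begin{document}
\title{The price of an unspecified precision in sequential change point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov sequence switches between two known transition laws at a geometric moment $\theta\ge1$ with mean $1/q$. For given tolerances of early and late stopping, the rule which meets them with maximal probability is known. We ask how close one randomized rule can come to these maxima for all tolerances at once. Put $L=\ln(1/q)$. A factor $1+L$ always suffices, and a Markov example depending on $q$ requires $L-O(\ln L)$. The loss comes from the late tolerance: if only the early one is unspecified, the worst factor is $2$. If early stopping is not tolerated, the worst additive loss is $1/e$. We then fix the model and let $q\to0$. For two distinct finite chains with positive transition probabilities the best factor is $L^{1-o(1)}$. For independent observations, with the second law absolutely continuous with respect to the first and a likelihood ratio whose pre-change tail is regularly varying of index $-\alpha$, it is $L^{1-1/\alpha+o(1)}$. For a shift $\delta$ in the mean of independent standard normal observations it is asymptotic to $4L/(\delta\ln L)^2$.
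\end{abstract}

\begin{center}\small
{\bf AMS Subject Classification:} \emph{Primary:} 60G40; \emph{Secondary:} 62L15; 60F10
\end{center}

\section{Introduction}
\IEEEPARstart{L}{et} a sequence $X_0,X_1,\ldots$ be revealed term by term. It follows one Markov kernel before an unobservable moment $\theta$ and another from that moment on. Shiryaev \cite{shi} judged a detector $\tau$ of this disorder by its false alarms and mean delay. Bojdecki \cite{boj} proposed to maximize the probability that $\tau$ is close to $\theta$, and solved this problem for independent observations. Sarnowski and Szajowski \cite{ss} treated Markov sequences. Ochman-Gozdek, Sarnowski and Szajowski \cite{oss} passed to the event $-d_1\le\theta-\tau\le d_2$, with separate tolerances for late and early stopping. Their final remarks raise the question of which of the two errors is harder to control.

Pollak and Krieger \cite{pk} and Moustakides \cite{mou} studied immediate detection under a false alarm constraint. Recently Tajer and Heydari \cite{th} found the optimal rule for a window of any given length under an averaged criterion. They also showed that a constant boundary is asymptotically minimax when the window exceeds the usual detection delay. In all these papers the precision is given before the rule is built. In practice the time left for reacting to a fault or an attack may be unknown, and one alarm may serve users with different tolerances. The natural improvement of \cite{oss} would be a single rule which is nearly optimal for every $(d_1,d_2)$.

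We determine how far such an improvement can go when $\theta\ge1$ is geometric with mean $1/q$. In the worst Markov model the unavoidable factor is $(1+o(1))\ln(1/q)$. For fixed positive finite chains, and for fixed independent models under a moment or tail condition on the likelihood ratio, we find the exact exponent of $\ln(1/q)$. For a normal mean shift we find the asymptotics with its constant. We know of no earlier bound on this factor.

The question is analogous to that of the price of adaptation in estimation (see Lepskii \cite{lep}). Several of our tools are borrowed. Randomization with density proportional to $1/v$ is standard in online search \cite{efkt} and robust pricing \cite{bs}. Inequality (\ref{thr}) is the usual threshold argument for prophet inequalities \cite{sc}. Scanning over many windows is common in change detection \cite{lai}, and scale-dependent critical values are used in \cite{ds}.

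Section \ref{form} defines the price of an unspecified precision. Section \ref{sol} contains the bounds, which are collected in Theorem \ref{main}. Three auxiliary estimates are proved in the Appendix.

\section{Formulation of the problem}\label{form}
We use the model of \cite{oss} without an atom of the prior at zero:
\[
\bP(\theta=k)=qp^{k-1},\quad k\ge1,\qquad p=1-q\in(0,1).
\]
The state $X_0$ is fixed. Given $\theta$ and the past, $X_n$ has density $f^0_{X_{n-1}}$ if $n<\theta$ and $f^1_{X_{n-1}}$ if $n\ge\theta$, with respect to a $\sigma$-finite measure. We write $\bP_k$ for the law given $\theta=k$ and $\bP_\infty$ for the law without disorder. A further index $x$ indicates the initial state.

A \emph{rule} is a stopping time which may use independent randomization. It may depend on $q,f^0,f^1$, and the value $\tau=\infty$ counts as a failure. For integers $d_1,d_2\ge0$ let
\[
J_\tau(d_1,d_2)=\bP(-d_1\le\theta-\tau\le d_2),\qquad V(d_1,d_2)=\sup_\tau J_\tau(d_1,d_2).
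\]
Thus $V$ is the value studied in \cite{oss}. For $m\ge1$ we abbreviate $J_m(\tau)=J_\tau(m-1,0)$ and $V_m=V(m-1,0)$. Both are nondecreasing in $m$, and the rule $\tau=m$ shows that $V_m\ge1-p^m$. Our object is the price
\[
\rho=\inf_\tau\sup_{d_1,d_2}\frac{V(d_1,d_2)}{J_\tau(d_1,d_2)},
\]
together with its one-sided and additive versions
\[
\rl=\inf_\tau\sup_m\frac{V_m}{J_m(\tau)},\qquad
\re(d_1)=\inf_\tau\sup_{d_2}\frac{V(d_1,d_2)}{J_\tau(d_1,d_2)},\qquad
\Delta=\inf_\tau\sup_m\,(V_m-J_m(\tau)).
\]

When $f^1_x\ll f^0_x$ for all $x$, let us denote
\[
\Lambda_{n,j}=\prod_{i=n-j+1}^n\frac{f^1_{X_{i-1}}(X_i)}{f^0_{X_{i-1}}(X_i)}\quad(1\le j\le n),\qquad
\Lambda_{n,j}=0\quad(j>n),\qquad \Lambda_j=\Lambda_{j,j}.
\]
Besides arbitrary kernels we consider two types of models which do not depend on $q$.
\begin{itemize}
\item Type (M). The state space is finite, all transition probabilities are positive, and $f^0\ne f^1$. We put $\alpha=\infty$.
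\item Type (I). The densities $f^i_x=f^i$ do not depend on $x$, $f^1\ll f^0$, and $\Lambda_1$ is not a.s.\ constant on $\{\Lambda_1>0\}$. We put $\alpha=\sup\{s:\bE_\infty\Lambda_1^s<\infty\}\in[1,\infty]$.
\end{itemize}
Throughout, $L=\ln(1/q)$, $\ell=\ln L$, and asymptotic statements refer to $q\to0$. The positive constants $c,C$ may change from line to line. They depend only on the fixed model and on parameters which have been fixed.

\section{Solution of the problem}\label{sol}
We begin by writing the payoff under $\bP_\infty$. Expressions containing $p^\tau$ vanish on $\{\tau=\infty\}$.

\begin{lemma}\label{payoff}
For every rule,
\begin{equation}\label{split}
J_\tau(d_1,d_2)=J_\tau(d_1,0)+(1-p^{d_2})\bP(\tau<\theta).
\end{equation}
If $f^1_x\ll f^0_x$ for all $x$, then
\begin{equation}\label{rep}
J_m(\tau)=q\sum_{j=1}^mp^{-j}\,\bE_\infty\, p^\tau\Lambda_{\tau,j}.
\end{equation}
For nonnegative random variables $H_n$ and any $b\ge0$,
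\begin{equation}\label{thr}
\bE_\infty\, p^\tau H_\tau\le b+q^{-1}\sup_n\bE_\infty(H_n-b)^+.
\end{equation}
\end{lemma}
\begin{proof}
On events observed by time $n$, the measure $\bP_k$ equals $\bP_\infty$ if $k>n$. Hence
\[
\bP(\tau=n,\ n<\theta\le n+d_2)=(1-p^{d_2})p^n\bP_\infty(\tau=n)=(1-p^{d_2})\bP(\tau=n<\theta),
\]
which gives (\ref{split}). On the same events $\bP_{n-j+1}$ has density $\Lambda_{n,j}$, and its prior weight is $qp^{n-j}$. This gives (\ref{rep}). Finally, $p^\tau H_\tau\le b+\sum_{n\ge0}p^n(H_n-b)^+$.
\end{proof}

Upper bounds valid in every model come from mixing the rules for the separate precisions.

\begin{lemma}\label{mix}
For all kernels and all $q$,
\[
\rho\le1+L,\qquad \Delta\le1/e,\qquad \re(d_1)\le2,\qquad \rl\le\rho\le\rl+1.
\]
\end{lemma}
\begin{proof}
Fix $\eps\in(0,1)$ and rules $\tau_m$ with $J_m(\tau_m)\ge(1-\eps)V_m$. For $v\in(0,1)$ let $m(v)=\min\{m:V_m>v\}$. If $v<V_m$, then $m(v)\le m$ and $J_m(\tau_{m(v)})\ge(1-\eps)v$. Therefore, for $v_0\in(0,1)$,
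\begin{equation}\label{int}
\int_{v_0}^1J_m(\tau_{m(v)})\frac{dv}v\ge(1-\eps)(V_m-v_0)^+.
\end{equation}
On $(1/e,1)$ the measure $dv/v$ is a probability. Drawing $v$ from it, using $\tau_{m(v)}$ and letting $\eps\to0$ gives $\Delta\le1/e$.

Since $\theta\ge1$, replacing a rule $\tau$ by $\max(\tau,1)$ does not lower any payoff. So (\ref{split}) yields
\[
V(d_1,d_2)\le V(d_1,0)+p(1-p^{d_2}).
\]
Let $\tau=1$ with probability $1/(1+L)$. Otherwise draw $v\in(q,1)$ with density $1/(Lv)$ and use $\tau_{m(v)}$. The constant rule $1$ has payoff $q+p(1-p^{d_2})$. By (\ref{int}),
\[
(1+L)J_\tau(d_1,d_2)\ge q+p(1-p^{d_2})+(1-\eps)(V(d_1,0)-q)\ge(1-\eps)V(d_1,d_2).
\]
Thus $\rho\le1+L$.

Now let a rule have payoff at least $V(d_1,0)/r$ at $(d_1,0)$. Use it with probability $r/(r+1)$ and stop at $0$ otherwise. The payoff at $(d_1,d_2)$ is then at least $(V(d_1,0)+1-p^{d_2})/(r+1)\ge V(d_1,d_2)/(r+1)$. Applied to one $d_1$ this gives $\re(d_1)\le2$. Applied to all $d_1$ together it gives $\rho\le\rl+1$. The inequality $\rl\le\rho$ is immediate.
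\end{proof}

The next example shows that the first two bounds are asymptotically attained. Its observations climb a ladder. A higher position makes the disorder more probable, but also dates it further back.

\begin{lemma}\label{ladder}
For all sufficiently small $q$ there are kernels on $\{0,1,2,\ldots\}$ such that
\[
\rl\ge L-3\ln L-13,\qquad \Delta\ge1/e-o(1).
\]
\end{lemma}
\begin{proof}
Put $g=1+1/L$, $r_0=1/(pL^3)$ and $r=1/(pg)$. For small $q$ we have $r_0,r<1$. Let $X_0=0$. After the disorder the chain moves from $h$ to $h+1$ surely. Before the disorder it does so with probability $r_0$ if $h=0$ and $r$ if $h\ge1$, and otherwise it moves to $0$.

On $\{X_n=h\}$ we have $\Lambda_{n,j}=0$ for $j>h$, and for $h\ge1$
\[
qp^{-j}\Lambda_{n,j}=qg^j\quad(j<h),\qquad qp^{-h}\Lambda_{n,h}=z_h:=qL^3g^{h-1}.
\]
Let $v_h=z_h/(1+z_h)$. For a rule $\tau$ and $h\ge1$ put $x_h=\bE_\infty[p^\tau;X_\tau=h]$. The disjoint events $\{X_\tau=h,\theta>\tau\}$ and $\{X_\tau=h,\theta=\tau-h+1\}$ have probabilities $x_h$ and $x_hz_h$. Hence the numbers $y_h=x_h(1+z_h)$ sum to at most $1$. By (\ref{rep}),
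\begin{equation}\label{lad}
J_m(\tau)\le\sum_{h\le m}y_hv_h+\eps_m,\qquad \eps_m:=q\sum_{j=1}^mg^j\le\frac{4z_m}{L^2}.
\end{equation}
The first visit to $m$ occurs by time $\theta+m-1$. Its payoff $J_m$ is therefore $1-x_m$, where $x_m(1+z_m)\le1$. Consequently $V_m\ge v_m$.

Fix $k<K$. Put $w_m=1-v_m/v_{m+1}$ for $k\le m<K$ and $w_K=1$. Then $\sum_{m=h}^Kw_m/v_m=1/v_h$ for $k\le h\le K$. Since $v_h$ increases, (\ref{lad}) implies that every rule satisfies
\begin{equation}\label{dual}
\sum_{m=k}^Kw_m\frac{J_m(\tau)-\eps_m}{v_m}\le\sum_hy_h\le1.
\end{equation}
Moreover $1\le v_{m+1}/v_m\le g$, and $1-1/t\ge g^{-1}\ln t$ on $[1,g]$. So
\[
W:=\sum_{m=k}^Kw_m\ge1+g^{-1}\ln(v_K/v_k).
\]

First take $k=1$ and the least $K$ with $z_K\ge1$. Then $W\ge W_0:=L-3\ln L-1$, and $\eps_m/v_m\le12/L^2$ for $m\le K$. By (\ref{dual}), some $m$ has $J_m(\tau)/V_m\le1/W_0+12/L^2$. As $W_0\le L$, we get $\rl\ge W_0-12$.

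Next take the least $k$ with $v_k\ge1/e$ and the least $K$ with $z_K\ge L$. Then $v_k\to1/e$, $v_K\to1$, and $\eps_m\le8/L$ for $m\le K$. The weights $v_kw_m/v_m$ sum to $1$. Averaging with them and using (\ref{dual}) gives
\[
\sup_m(V_m-J_m(\tau))\ge v_k(W-1)-8/L\ge1/e-o(1).\qedhere
\]
\end{proof}

The constant for the early tolerance is attained already by independent observations.

\begin{lemma}\label{early}
Let the observations be independent with values in $\{0,1\}$, $f^0(1)=0$ and $f^1(1)=\sqrt q$. Then $\re(d_1)\to2$ for each fixed $d_1$.
\end{lemma}
\begin{proof}
Put $m=d_1+1$ and $v=1-(1-\sqrt q)^m\in[\sqrt q,m\sqrt q]$. Stopping at the first $1$ shows that $V_m\ge v$. For any rule let $B=\bP(\tau<\theta)$. The probability that $\theta\le\tau<\theta+m$ and $X_1=\dots=X_\tau=0$ is at most $\sum_n mq\,\bP_\infty(\tau=n)\le mq$. Hence $J_m(\tau)\le v(1-B)+mq$. At $d_2=0$ the ratio $J_\tau/V$ is at most $1-B+m\sqrt q$. As $d_2\to\infty$ we have $V\to1$, and by (\ref{split}) the ratio tends to $B+J_m(\tau)\le B+2m\sqrt q$. The smaller of these bounds is at most $1/2+o(1)$. Lemma \ref{mix} gives the reverse inequality.
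\end{proof}

We turn to models which do not depend on $q$. Here we shall run several tests simultaneously. Given finitely many functions $\varphi_j:[0,\infty)\to[0,1]$, let test $j$ fire at each time $n\ge j$ with probability $\varphi_j(\Lambda_{n,j})$, using fresh randomization. The \emph{scanning rule} stops when a test first fires.

\begin{lemma}\label{scan}
Let $f^1_x\ll f^0_x$ for all $x$. Suppose that $\sum_j\sup_x\bE_{\infty,x}\varphi_j(\Lambda_j)\le\kappa q\le1$, and put $\beta_j=\inf_x\bE_{1,x}\varphi_j(\Lambda_j)$. The scanning rule satisfies $J_m(\tau)\ge(1-\kappa)\beta_m$ for each of its tests $m$. If the observations are independent and each $\varphi_j$ is the indicator of a half-line $(c_j,\infty)$, then $J_m(\tau)\ge\beta_m/(1+\kappa)$.
\end{lemma}
\begin{proof}
Given $\theta=k$ and $\tau\ge k$, test $m$ fires at time $k+m-1$ with probability at least $\beta_m$. This forces $k\le\tau\le k+m-1$. Hence
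\[
J_m(\tau)\ge\beta_m\sum_kqp^{k-1}\bP_\infty(\tau\ge k).
\]
The bound $\bP_\infty(\tau\ge k)\ge1-(k-1)\kappa q$ gives the first claim. In the second case the events ``no test fires at time $n$'' are decreasing in the independent variables $\Lambda_{i,1}$. Such events are positively correlated by Harris's inequality \cite{har}. So $\bP_\infty(\tau\ge k)\ge(1-\kappa q)^{k-1}$, and the sum is at least $1/(1+p\kappa)$.
\end{proof}

The following lower bound rests on a conflict between windows. There are of order $L$ relevant window lengths, but with overwhelming probability only $O(\ell)$ of them show strong evidence at the same moment.

\begin{lemma}\label{lower}
Fix a model of type (M) or (I) and a number $1<a<\alpha$. Then $\rl\ge cL^{1-1/a}/\ell$ for small $q$.
\end{lemma}
\begin{proof}
Fix $a'\in(a,\alpha)$. Let $\psi$ and $D(s)=s\psi'(s)-\psi(s)$ be as in Lemma \ref{psi}. Put $L'=L-\ell/2$, and let $M=\{m_1,\ldots,m_2\}$ be the set of integers in $[L'/D(a'),L'/D(a)]$. The numbers $m_1$, $m_2$ and $|M|$ are all of order $L$. For $m\in M$ define $s_m\in[a,a']$ by $mD(s_m)=L'$, and let
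\[
t_m=m\psi'(s_m)=\min_{a\le s\le a'}\frac{m\psi(s)+L'}s .
\]
The minimum is attained at $s_m$, so that
\begin{equation}\label{level}
e^{m\psi(s_m)-s_mt_m}=q\sqrt L,\qquad t_{m+1}-t_m\ge\psi(s_{m+1})/s_{m+1}\ge c\quad(m<m_2).
\end{equation}
For $j<m_1$ put $s_j=s_{m_1}$ and $t_j=t_{m_1}$. Lemma \ref{tails} gives, for all $x$, $j\le m_2$, $y\ge1$ and $m\in M$,
\begin{equation}\label{tail}
\bP_{\infty,x}(\Lambda_j\ge ye^{t_j})\le Cqy^{-a},\qquad \bP_{\infty,x}(\Lambda_m\ge e^{t_m})\ge cq.
\end{equation}
For $j<m_1$ we have used that $\sqrt{m_1/j}\,e^{-(m_1-j)\psi(a)}$ is bounded.

Apply Lemma \ref{scan} to the single test $\varphi_m=(2C)^{-1}\one_{[e^{t_m},\infty)}$, with $C\ge1$ from (\ref{tail}). Here $\kappa=1/2$, and we obtain $V_m\ge cqe^{t_m}$ for $m\in M$. By (\ref{level}), $\sum_{m\in M,\,m\ge j}e^{-t_m}\le Ce^{-t_j}$. Since $p^{-m_2}\to1$, formula (\ref{rep}) yields for every rule
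\begin{equation}\label{sum}
\sum_{m\in M}\frac{J_m(\tau)}{V_m}\le C\,\bE_\infty\, p^\tau H_\tau,\qquad
H_n=\sum_{j\le m_2}Y_{n,j},\quad Y_{n,j}=e^{-t_j}\Lambda_{n,j}.
\end{equation}

Let $i<j\le\min(n,m_2)$ and $s=s_i$. Conditioning at times $n-i$ and $n-j$ and using Lemma \ref{psi}, we have
\[
\bE_\infty\Lambda_{n,i}^{s-1/2}\Lambda_{n,j}^{1/2}\le Ce^{i\psi(s)+(j-i)\psi(1/2)}.
\]
As $t_j\ge t_i$, Markov's inequality and (\ref{level}) give
\[
\bP_\infty(Y_{n,i}>1/L,\ Y_{n,j}>1/L)\le CqL^{a'+1/2}e^{(j-i)\psi(1/2)}.
\]
Let $B_n$ be the union of these events over the pairs with $j-i>K\ell$. Since $\psi(1/2)<0$, a large constant $K$ makes $\bP_\infty(B_n)\le q/L$. Outside $B_n$ at most $K\ell+1$ terms of $H_n$ exceed $1/L$. Therefore
\[
H_n\le\frac{m_2}L+(K\ell+1)L^{1/a}+m_2L^{1/a}\one_{B_n}+\sum_{j\le m_2}(Y_{n,j}-L^{1/a})^+.
\]
By (\ref{tail}), each term of the last sum has mean at most $CqL^{1/a-1}$. Inequality (\ref{thr}), with $b$ equal to the sum of the first two terms, gives $\bE_\infty p^\tau H_\tau\le C\ell L^{1/a}$. It remains to divide (\ref{sum}) by $|M|$.
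\end{proof}

When the likelihood ratio has a power tail, a test which fires less often is partly compensated by stronger evidence. This leads to the matching upper bound.

\begin{lemma}\label{upper}
In a model of type (I) let $\bP_\infty(\Lambda_1>x)$ be regularly varying of index $-\alpha$, where $\alpha<\infty$. For each $a>\alpha$ we have $\rl\le CL^{1-1/a}$ for small $q$.
\end{lemma}
\begin{proof}
Put $G_m(b)=\bP_1(\Lambda_m>b)$ and $b_m=\sup\{b:G_m(b)\ge qb\}$. Lemma \ref{value} provides a constant $c_0\in(0,1]$ and an integer $N=O(L)$ such that
\[
G_m(yb)\ge c_0y^{1-a}G_m(b)\quad(y\ge1),\qquad V_m\le Cqb_m\quad(m\le N),\qquad qb_N\ge1/2.
\]
Take $y=N^{1/a}$. Since $G_m(b_m/2)\ge qb_m/2$, we have
\[
G_m(yb_m)\ge\beta_m:=c_02^{-a}y^{1-a}qb_m .
\]
For $m\le N$ let $\varphi_m=(\beta_m/G_m(yb_m))\one_{(yb_m,\infty)}$. Then $\bE_1\varphi_m(\Lambda_m)=\beta_m$ and $\bE_\infty\varphi_m(\Lambda_m)\le\beta_m/(yb_m)\le q/(2N)$. Lemma \ref{scan} gives $J_m(\tau)\ge\beta_m/2\ge cN^{1/a-1}V_m$ for $m\le N$. For $m>N$ we use $J_m(\tau)\ge\beta_N/2\ge cN^{1/a-1}$ and $V_m\le1$.
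\end{proof}

For a normal shift both arguments can be made asymptotically exact. In the next two lemmata the observations are independent, $f^0=N(0,1)$ and $f^1=N(\delta,1)$ with $\delta>0$ fixed. Let $\bar\Phi$ be the standard normal tail and define $u$ by $\bar\Phi(u)=q$, so that $u^2\sim2L$. Put
\[
R=\frac{2u^2}{\delta^2\ell^2},\qquad \sigma_j=\frac{\delta\sqrt j}u=\frac1\ell\sqrt{\frac{2j}R},\qquad
b_j=e^{\delta u\sqrt j-\delta^2j/2},\qquad U_{n,j}=\frac1{\sqrt j}\sum_{i=n-j+1}^nX_i .
\]
Then $\Lambda_{n,j}=b_j\exp(\sigma_ju(U_{n,j}-u))$ for $j\le n$. We shall use the standard bounds
\begin{equation}\label{mills}
\max(x,1/2)\le-(\ln\bar\Phi)'(x)\le x+1,\qquad x\ge0.
\end{equation}
They imply $e^{-u^2/2}=O(uq)$ and $\bar\Phi(u+z/u)\le qe^{-z}$ for $z\ge0$.

\begin{lemma}\label{gup}
In the normal model $\rl\le(1+o(1))R$.
\end{lemma}
\begin{proof}
Let $N=\lfloor u^2/\delta^2\rfloor$ and $\eta_j=\bP_1(\Lambda_j>b_j)=\bar\Phi(u(1-\sigma_j))$. We have $\bE_\infty(\Lambda_j-b_j)^+=\eta_j-qb_j$. So (\ref{rep}) and (\ref{thr}) give $V_m\le p^{-m}\sum_{j\le m}\eta_j$. For $j<m\le N$, (\ref{mills}) implies
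\[
\ln\frac{\eta_{j+1}}{\eta_j}\ge\frac{\delta}{2\sqrt m}\max\{u(1-\sigma_m),1/2\}.
\]
Summing a geometric series, and using $1/(1-e^{-t})\le1+1/t$, we obtain
\begin{equation}\label{gv}
V_m\le p^{-N}\Gamma_m\eta_m,\qquad
\Gamma_m=1+\frac2{\delta^2}\min\Big\{\frac{\sigma_m}{1-\sigma_m},2u\Big\},\qquad m\le N.
\end{equation}

Fix $\eps\in(0,1/4)$ and put $z_j=\ln(R/\ell)+(1-\eps)\sigma_j\ell$. For small $q$ and $j\le N$ we have $0\le z_j\le2\ell$. Consider the scanning rule
\[
\tau=\inf\{n:\ U_{n,j}>u+z_j/u\ \text{ for some } j\le\min(n,N)\}.
\]
We may take $\kappa=\ell(1-\eps)^{-2}$ in Lemma \ref{scan}, because
\[
\sum_{j\le N}e^{-z_j}\le\frac\ell R\int_0^\infty e^{-(1-\eps)\sqrt{2t/R}}\,dt=\frac{\ell}{(1-\eps)^2}.
\]
By (\ref{mills}), and since $R/\ell\ge L^{1-\eps}$ for small $q$, uniformly in $m\le N$
\[
\beta_m=\bar\Phi\big(u(1-\sigma_m)+z_m/u\big)\ge(1-o(1))\eta_me^{-(1-\sigma_m)z_m}
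\ge(1-o(1))\eta_m\frac\ell RL^{(1-\eps)\sigma_m^2}.
\]
Consequently
\begin{equation}\label{gj}
J_m(\tau)\ge(1-o(1))(1-\eps)^2R^{-1}L^{(1-\eps)\sigma_m^2}\eta_m .
\end{equation}

We claim that $\Gamma_m\le(1+o(1))L^{(1-\eps)\sigma_m^2}$ uniformly. If $\sigma_m\le\ell^{-1/3}$, then $\Gamma_m=1+o(1)$. If $\ell^{-1/3}<\sigma_m\le0.9$, then $\Gamma_m=O(1)$, while the right side tends to infinity. If $\sigma_m>0.9$, then $\Gamma_m=O(\sqrt L)$, while $L^{(1-\eps)\sigma_m^2}\ge L^{0.6}$.

Thus (\ref{gv}) and (\ref{gj}) give $V_m/J_m(\tau)\le(1+o(1))(1-\eps)^{-2}R$ for $m\le N$. Finally $\sigma_N\to1$ and $\eta_N\to1/2$, so (\ref{gj}) gives $J_m(\tau)\ge J_N(\tau)\ge1/R$ for $m>N$ and small $q$. Let $\eps\to0$.
\end{proof}

\begin{lemma}\label{glow}
In the normal model $\rl\ge(1-o(1))R$.
\end{lemma}
\begin{proof}
Fix $A>0$ and put $K=\lfloor A^2R/2\rfloor$, so that $\sigma_m\le A/\ell$ for $m\le K$. All estimates below are uniform in indices up to $K$ and in time.

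Let $\bar\Phi(u')=\ell q$. Then $u'\sim u$, and $u'(u-u')\le\ln\ell$ by (\ref{mills}). Lemma \ref{scan} for the single test $U_{n,m}>u'$, with $\kappa=\ell$, gives
\[
V_m\ge\frac{\ell}{1+\ell}\,qb_me^{-\sigma_mu(u-u')}=(1-o(1))qb_m .
\]
Also $\ln(b_{j+1}/b_j)\ge\frac{\delta^2}2(\ell/A-1)\to\infty$ for $j<K$. Take the decreasing weights $w_m=L^{-\sigma_m}$. By (\ref{rep}), every rule satisfies
\begin{equation}\label{gsum}
\sum_{m\le K}w_m\frac{J_m(\tau)}{V_m}\le(1+o(1))\,\bE_\infty\, p^\tau H_\tau,\qquad
H_n=\sum_{j\le K}w_j\Lambda_{n,j}/b_j .
\end{equation}

Fix $n$. For $j\le\min(n,K)$ the $j$th term of $H_n$ is $Y_j=e^{\sigma_j(\zeta_j-\ell)}$, where $\zeta_j=u(U_{n,j}-u)$. For $y\ge1$ we have $\bP_\infty(Y_j>y)\le qL^{-1}y^{-1/\sigma_j}$. Hence, for small $q$,
\[
\sum_j\bE_\infty(Y_j-1)^+\le Kq/L=o(q).
\]

We next show that only one term matters. Put $\lambda_k=\min(k\sqrt\ell,2\ell)$. For $i<j$ and $k=j-i$ let $B_{ij}=\{\min(Y_i,Y_j)>e^{-\lambda_k}\}$. On this event $(\zeta_i+\zeta_j)/2>-\lambda_k/\sigma_i$. The correlation of $U_{n,i}$ and $U_{n,j}$ is $\sqrt{i/j}\le1-k/(2j)$. Therefore
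\[
\bP_\infty(B_{ij})\le e^{\lambda_k/\sigma_i}\,\bE_\infty e^{(\zeta_i+\zeta_j)/2}
\le\exp\Big(-\frac{u^2}2-\frac{u^2k}{8j}+\frac{\lambda_k}{\sigma_i}\Big).
\]
If $i\ge j/2$, then $u^2k/(8j)=\delta^2k/(8\sigma_j^2)\ge c\ell^2$, and $\lambda_k/\sigma_i\le2k\sqrt\ell/\sigma_j=o(k/\sigma_j^2)$. If $i<j/2$, then $u^2k/(8j)\ge u^2/16$, and $\lambda_k/\sigma_i\le2\ell u/\delta=o(u^2)$. In both cases $\bP_\infty(B_{ij})\le Cuqe^{-c\ell^2}$. So the union $B$ of these events has probability $o(q/K)$.

Outside $B$, a term at distance $k$ from the largest one is at most $e^{-\lambda_k}$. All terms except the largest then sum to at most $2\sum_{k\ge1}e^{-k\sqrt\ell}+KL^{-2}=o(1)$. It follows that
\[
H_n\le1+o(1)+K\one_B+\sum_j(Y_j-1)^+,
\]
and (\ref{thr}) gives $\bE_\infty p^\tau H_\tau\le1+o(1)$. By (\ref{gsum}),
\[
\rl\ge(1-o(1))\sum_{m\le K}e^{-\sqrt{2m/R}}=(1-o(1))R\int_0^Axe^{-x}dx .
\]
Letting $A\to\infty$ finishes the proof.
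\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\bP(\theta=k)=qp^{k-1}$ for $k\ge1$, and $L=\ln(1/q)$.

(a) For all kernels, $\rho\le1+L$, $\Delta\le1/e$ and $\re(d_1)\le2$. As $q\to0$, with $d_1$ fixed, the suprema over all kernels satisfy
\[
\sup\rho=L+O(\ln L),\qquad \sup\Delta\to1/e,\qquad \sup\re(d_1)\to2.
\]

(b) In every fixed model of type (M) or (I), $\rho\ge L^{1-1/\alpha-o(1)}$. If $\alpha=\infty$, or if the model is of type (I) and $\bP_\infty(\Lambda_1>x)$ is regularly varying, then
\[
\rho=L^{1-1/\alpha+o(1)}.
\]

(c) For independent observations changing from $N(0,1)$ to $N(\delta,1)$, with $\delta\ne0$ fixed,
\[
\rho\sim\frac{4L}{\delta^2(\ln L)^2}.
\]
All the statements about $\rho$ also hold for $\rl$.
\end{theorem}
\begin{proof}
By Lemma \ref{mix}, $\rho$ and $\rl$ differ by at most $1$. Both are at least $1$.

Part (a) follows from Lemmata \ref{mix}, \ref{ladder} and \ref{early}.

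Part (b). The lower bound is trivial for $\alpha=1$. Otherwise let $a\uparrow\alpha$ in Lemma \ref{lower}. For $\alpha=\infty$ the upper bound is $\rho\le1+L$. A regularly varying tail necessarily has index $-\alpha$, and then we let $a\downarrow\alpha$ in Lemma \ref{upper}.

Part (c). By symmetry we may assume $\delta>0$. Lemmata \ref{gup} and \ref{glow} give $\rl\sim R$, and $u^2\sim2L$.
\end{proof}

\appendix[Lemmata]
In a model of type (I) put $\psi(s)=\ln\bE_\infty\Lambda_1^s$ for $0<s<\alpha$. In a model of type (M) let $e^{\psi(s)}$ be the Perron root of the matrix $\bT_s(x,y)=f^0_x(y)^{1-s}f^1_x(y)^s$, and let $\chi_s$ be its positive right eigenvector with sum $1$. For type (I) put $\chi_s\equiv1$. In both cases $\psi$ is smooth, $\psi(1)=0$, and
\[
e^{-\psi(s)}f^0_x(y)^{1-s}f^1_x(y)^s\chi_s(y)/\chi_s(x)
\]
is a transition density (read as $0$ where $f^1_x(y)=0$). Denote its law by $\bQ_{s,x}$. On the first $j$ observations,
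\begin{equation}\label{tilt}
\frac{d\bQ_{s,x}}{d\bP_{\infty,x}}=e^{-j\psi(s)}\Lambda_j^s\,\frac{\chi_s(X_j)}{\chi_s(x)}.
\end{equation}
For $s$ in a compact subset of $(0,\alpha)$, the last ratio lies between two positive constants.

\begin{alemma}\label{psi}
Let $\alpha>1$. Then $\psi''>0$, $\psi(1/2)<0$, and the functions $\psi$ and $D(s)=s\psi'(s)-\psi(s)$ are positive and strictly increasing on $(1,\alpha)$. Moreover $\bE_{\infty,x}\Lambda_j^s\le Ce^{j\psi(s)}$, uniformly in $x$, $j$ and $s$ in a compact subset of $(0,\alpha)$.
\end{alemma}
\begin{proof}
The moment bound follows from (\ref{tilt}). For type (I), $\psi''(s)$ is the variance of $\ln\Lambda_1$ under $\bQ_{s,x}$, which is positive by assumption. For type (M) it is the asymptotic variance of $j^{-1/2}\ln\Lambda_j$. For a positive finite chain this variance vanishes only if
\[
\ln\big(f^1_x(y)/f^0_x(y)\big)=b+h(y)-h(x)
\]
for some constant $b$ and function $h$. In that case $e^h$ is a positive eigenvector of the stochastic matrix $f^0$. So $h$ is constant, $b=0$ and $f^1=f^0$, which is excluded.

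Strict convexity and $\psi(0+)\le0=\psi(1)$ give $\psi(1/2)<0$ and $D(1)=\psi'(1)>0$. Finally $D'(s)=s\psi''(s)>0$.
\end{proof}

The next estimate follows the tilting argument of Bahadur and Ranga Rao \cite{br}.

\begin{alemma}\label{tails}
Let $1<a<a'<\alpha$. Uniformly in $x$ and $s\in[a,a']$,
\begin{align*}
\bP_{\infty,x}(\Lambda_j\ge e^t)&\le Cj^{-1/2}e^{j\psi(s)-st}&&\text{for all $j\ge1$ and real $t$,}\\
\bP_{\infty,x}(\Lambda_j\ge e^{j\psi'(s)})&\ge cj^{-1/2}e^{-jD(s)}&&\text{for all large $j$.}
\end{align*}
\end{alemma}
\begin{proof}
Put $S_j=\ln\Lambda_j$ and $\Phi=1-\bar\Phi$. We first note that, uniformly in $x$ and $s$,
\begin{equation}\label{be}
\sup_z\Big|\bQ_{s,x}\Big(S_j-j\psi'(s)\le z\sqrt{j\psi''(s)}\Big)-\Phi(z)\Big|\le Cj^{-1/2}.
\end{equation}
For type (I) this is the Berry--Esseen theorem \cite[XVI.5]{fel}. Indeed, on $[a,a']$ the variance of $S_1$ is bounded below and its third absolute moment is bounded above.

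For type (M) we recall Nagaev's argument \cite{nag} to show the uniformity. The characteristic function of $S_j$ equals $e^{j(\psi(s+i\xi)-\psi(s))}F_j(\xi)$, where
\[
F_j(\xi)=e^{-j\psi(s+i\xi)}(\bT_{s+i\xi}^j\chi_s)(x)/\chi_s(x).
\]
The Perron root is simple and strictly dominant, and its analytic continuation remains so in a complex neighbourhood of $[a,a']$. Hence the $F_j$ are analytic and uniformly bounded in a fixed disc about $0$. As $F_j(0)=1$, we get $F_j(\xi)=1+O(|\xi|)$. By Taylor's formula, for $|\xi|\le c\sqrt j$ the characteristic function of the standardized sum differs from $e^{-\xi^2/2}$ by at most $Cj^{-1/2}(|\xi|+|\xi|^3)e^{-\xi^2/4}$. Esseen's smoothing inequality \cite[XVI.3]{fel} now gives (\ref{be}).

By (\ref{be}), under $\bQ_{s,x}$ the sum $S_j$ falls in any unit interval with probability at most $Cj^{-1/2}$. Applying (\ref{tilt}) on the intervals $[t+k,t+k+1)$, $k\ge0$, and summing gives the upper bound. For a large constant $h$ and all large $j$, (\ref{be}) also shows that $S_j\in[j\psi'(s),j\psi'(s)+h]$ with probability at least $j^{-1/2}$. Applying (\ref{tilt}) on this interval gives the lower bound.
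\end{proof}

\begin{alemma}\label{value}
Under the assumptions of Lemma \ref{upper}, fix $a>\alpha$ and put $G_m(b)=\bP_1(\Lambda_m>b)$, $b_m=\sup\{b:G_m(b)\ge qb\}$. There is $c_0\in(0,1]$ such that
\begin{equation}\label{potter}
G_m(yb)\ge c_0y^{1-a}G_m(b)\qquad(m\ge1,\ b>0,\ y\ge1).
\end{equation}
For small $q$ there is an integer $N=O(L)$ with $qb_N\ge1/2$ and $V_m\le Cqb_m$ for all $m\le N$.
\end{alemma}
\begin{proof}
Potter's bound \cite[Theorem 1.5.6]{bgt} gives $\bP_\infty(\Lambda_1>yb)\ge c_0y^{-a}\bP_\infty(\Lambda_1>b)$ for $y\ge1$ and large $b$. After lowering $c_0$, monotonicity extends it to all $b>0$. Since $G_1(b)=\int_0^\infty\bP_\infty(\Lambda_1>\max(b,z))\,dz$, rescaling $z$ gives (\ref{potter}) for $m=1$. The general case follows by conditioning on $\Lambda_{m-1}$.

Let $\gamma=\bE_\infty\Lambda_1^{1/2}=\bE_1\Lambda_1^{-1/2}<1$. Then $\bP_1(\Lambda_n\le b)\le\sqrt b\,\gamma^n$. Hence $G_N(1/q)\ge1/2$ for some $N=O(L)$, and so $qb_N\ge1/2$. Also $\bP_1(\Lambda_n>1)\ge1-\gamma$ for $n\ge1$. Stopping at the first passage over $b$, we obtain
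\begin{equation}\label{max}
b\,\bP_\infty\Big(\max_{j\le m}\Lambda_j>b\Big)\le\bP_1\Big(\max_{j\le m}\Lambda_j>b\Big)\le\frac{G_m(b)}{1-\gamma}.
\end{equation}

Fix $m\le N$ and put $b=b_m>0$. Right continuity gives $G_m(b)\le qb$. The part of (\ref{rep}) coming from $\Lambda_{\tau,j}>b$ equals $\bP(0\le\tau-\theta<m,\ \Lambda_{\tau,\tau-\theta+1}>b)$. By (\ref{max}) it is at most $Cqb$. For $r\ge1$ let $\nu_{n,r}$ count the indices $j\le m$ with $be^{-r}<\Lambda_{n,j}\le be^{1-r}$. Then
\begin{equation}\label{layers}
J_m(\tau)\le Cqb+qb\,p^{-N}\sum_{r\ge1}e^{1-r}\,\bE_\infty\, p^\tau\nu_{\tau,r}.
\end{equation}
Under $\bP_\infty$ the sequences $(\Lambda_{n,j})_{j\le n}$ and $(\Lambda_j)_{j\le n}$ have the same law. So (\ref{max}) and (\ref{potter}) give $\bP_\infty(\nu_{n,r}\ge1)\le Ce^{ar}q$. If $\nu_{n,r}>k$, then for some $i\ge k$ the product of the $i$ factors following the first counted index exceeds $1/e$. Given that first index, this has probability at most $\sum_{i\ge k}e^{1/2}\gamma^i$. Summing over $k$, we get
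\[
\bE_\infty(\nu_{n,r}-k)^+\le Ce^{ar}\gamma^kq .
\]
Inequality (\ref{thr}) at the level $k=\lceil ar/\ln(1/\gamma)\rceil$ gives $\bE_\infty p^\tau\nu_{\tau,r}\le Cr$. Substitution in (\ref{layers}) yields $V_m\le Cqb$.
\end{proof}

\section*{Final remarks}
Theorem \ref{main} gives one answer to the question from \cite{oss}. An unspecified early tolerance costs at most a factor $2$, whereas the cost of an unspecified late tolerance is unbounded in standard models. For instance, if the mean of independent exponential observations is multiplied by $\lambda>1$, then $\alpha=\lambda/(\lambda-1)$ and $\rho=L^{1/\lambda+o(1)}$. In the fixed models the windows responsible for the loss are shorter than the usual detection delay $L/\psi'(1)$.

The lower bounds on $\rho$ persist if only the symmetric windows of \cite{boj,ss} are admitted. Indeed, $V(d,d)\ge V(d,0)$ and $J_\tau(d,d)\le J_\tau(d,0)+qd$, while $qm/V_m=O(L^{-2})$ for all the windows used in those bounds. They do not persist if the prior has a fixed atom $\pi>0$ at zero. In that case mixing $\tau=0$ with (\ref{int}) for $v_0=\pi$ gives $\rho\le1+\ln(1/\pi)$.

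We have not determined the worst price for independent observations whose laws may depend on $q$. In particular, we do not know whether the order $L$ in Lemma \ref{ladder} requires Markov dependence.

\end{document}
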